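\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On the Price of Stability of Unweighted Metric\\ Facility Location Games: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Facility Location game each agent selects a node of a network, pays its distance to that node, and splits the node's opening cost equally with its other users. Hansen and Telelis bounded the Price of Stability for unweighted agents on metric networks by $2.36$. We prove the stronger bound $1+\ln 3<2.1$ in under a page, by minimizing a potential function with capped cost shares. Like the original bound, ours holds relative to any given strategy profile. Hansen and Telelis deduce their bound from the assertion that iterative best response never raises the social cost by a factor above $2.36$. We show that this assertion is false for arbitrary orders of play, even when the process is run to equilibrium. We also give a short proof of their constant bound on the Price of Anarchy of $e$-approximate strong equilibria, again in the unweighted metric case.
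\end{abstract}

\section{Introduction}

Users of a network who need a common service, such as access to a content server, can save money by installing it together. Each of them has to weigh a nearby facility against a more distant one whose cost is split among more users. The \emph{Facility Location game} models this choice. Its \emph{Price of Stability} (PoS) is the ratio between the social cost of the cheapest pure Nash equilibrium and the optimum social cost.

For $n$ unweighted agents the potential function method of~\cite{ADK} gives $PoS=O(\ln n)$. The main result of Hansen and Telelis~\cite{HT08} is that the triangle inequality brings this down to $2.36$. Their argument follows iterative best response from an initial profile $s^*$. It charges cost increases to agents by exchanging labels, extracts lower bounds on connection costs from the order of deviations, treats surviving and abandoned facilities separately, and ends with a numerical maximization.

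We replace all of this by one minimization. At each facility of $s^*$ we allow the cost share to be capped at three times its value in $s^*$, for a fee equal to the connection cost of that facility's users in $s^*$. We then minimize potential plus fees. If a cap were in effect at the minimum, two thirds of the original users would be elsewhere. The current users could then follow the nearest of those, and the refunded fee would pay for the move. So no cap is in effect, and the minimizer is an equilibrium of the original game.

\paragraph{Summary of Results}
All results concern unweighted agents on metric networks with arbitrary non-negative opening costs. For every profile $s^*$ we obtain an exact pure Nash equilibrium whose social cost is at most twice the connection cost of $s^*$ plus $1+\ln 3$ times its facility cost (Theorem~\ref{thm:main}). Hence $PoS<2.1$.

Theorem~1 of~\cite{HT08} asserts the factor $2.36$ for \emph{every} profile that iterative best response reaches from $s^*$.\footnote{Numbering refers to the arXiv version. The statement there has $c(s)$ and $c(s^*)$ interchanged; its proof and its corollary show that $c(s)\le 2.36\,c(s^*)$ is meant.} We do not prove that form of the theorem, because it is false. Section~\ref{sec:ibr} gives a counterexample on a path, and another on a tree in which the process ends at an equilibrium. These examples play no part in the proof of Theorem~\ref{thm:main}. Finally, Section~\ref{sec:spoa} gives a short proof of the other constant upper bound of~\cite{HT08} for metric networks, which concerns the Price of Anarchy of approximate strong equilibria (SPoA). Table~\ref{tab:results} compares the bounds.

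\begin{table}[t]
\centering
\begin{tabular}{l|c|c}
 & Stated in~\cite{HT08} & Proved here\\
\hline
PoS & $\le 2.36$ & $\le 1+\ln 3<2.1$\\
Cost growth under best response, at any step & $\le 2.36$ & can exceed $2.46$\\
Cost growth under best response, at termination & $\le 2.36$ & can exceed $2.39$\\
SPoA of $e$-approximate strong equilibria & $O(1)$ & $<23$\\
\hline
\end{tabular}
\caption{Bounds for unweighted agents on metric networks.}
\label{tab:results}
\end{table}

\section{Related Work}

Our potential is a modification of Rosenthal's~\cite{Ros}. Bounding the PoS by comparing a potential with the social cost is the method of Anshelevich et al.~\cite{ADK}. Fiat et al.~\cite{Fiat}, Lee and Ligett~\cite{LL}, and Bil\`o, Flammini and Moscardelli~\cite{BFM} strengthened it for broadcast games by rerouting groups of agents along the path of a nearby agent. Group rerouting has recently been applied to general undirected games as well~\cite{RGR}. The group move in our Lemma~\ref{lem:load} is a simple instance of this idea. Subsidies have been used to stabilize cheap networks~\cite{ACFK}, and temporary interventions to steer agents towards good equilibria~\cite{BBM}. Our caps resemble both, but are only a device of the proof.

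\paragraph{Facility Location Games}
The closest work is~\cite{HT08}. From it we take the grouping of agents by their facility in $s^*$, and the use of the triangle inequality to let one agent copy another's choice. Selecting a nearby agent by averaging is standard in approximation algorithms for facility location; see, e.g.,~\cite{STA}. In a sequel~\cite{HT09}, Hansen and Telelis show that iterative improvement can take superpolynomially many steps, compute approximate equilibria efficiently, and bound the metric SPoA of $\alpha$-approximate strong equilibria by $O(\alpha\ln\alpha)$. Ma et al.~\cite{Ma} compute exact equilibria on a line by minimizing Rosenthal's potential, with a logarithmic cost guarantee. Rodrigues and Xavier~\cite{RX} survey the area. We know of no earlier argument for a constant PoS in this game other than that of~\cite{HT08}.

\section{Definitions and Preliminaries}

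The network is a finite metric space $(V,d)$ in which node $v$ has opening cost $\beta_v\ge 0$. Agent $i\in\{1,\dots,n\}$ is located at $u_i\in V$ and selects a node $s_i\in V$. In a profile $s=(s_1,\dots,s_n)$, the \emph{load} $n_s(v)$ is the number of agents selecting $v$, and $F_s$ is the set of nodes of positive load. The individual and social costs are
\[
c_i(s)=d(u_i,s_i)+\frac{\beta_{s_i}}{n_s(s_i)},
\qquad
c(s)=\sum_i c_i(s)=\sum_i d(u_i,s_i)+\sum_{v\in F_s}\beta_v .
\]
Given a reference profile $s^*$, we write for $v\in F_{s^*}$
\[
A_v=\{i: s_i^*=v\},\qquad a_v=|A_v|,\qquad C_v=\sum_{i\in A_v}d(u_i,v),
\]
so that $c(s^*)=\sum_{v\in F_{s^*}}(C_v+\beta_v)$.

\paragraph{Pure Nash Equilibria}
A profile is a \emph{pure Nash equilibrium} if no agent can lower its cost by changing only its own selection. In a step of \emph{iterative best response}, some agent who can lower its cost switches to a node that is cheapest for it.

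Every minimizer of Rosenthal's potential $\sum_i d(u_i,s_i)+\sum_v\beta_vH(n_s(v))$, where $H(k)=1+\frac12+\dots+\frac1k$, is an equilibrium, but it may be expensive. Place $n\ge2$ agents on a node of opening cost $1$, and add a free node at distance slightly below $H(n)/n$. The minimizer sends everyone to the free node, at social cost almost $H(n)$. This is why we modify the potential.

\begin{definition}
For $\alpha\ge1$, a profile is an \emph{$\alpha$-approximate strong equilibrium} if no non-empty set of agents has a joint deviation that lowers the cost of each member by a factor greater than $\alpha$.
\end{definition}

\section{Unweighted Metric Facility Location: The Price of Stability}
\label{sec:pos}

Fix any profile $s^*$. We define the capped potential, show that no cap is in effect at a suitable minimizer, and then read off the theorem. For a set $P\subseteq F_{s^*}$ of \emph{capped} facilities, let
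\[
p^P_v(k)=
\begin{cases}
\beta_v/\max\{k,\,a_v/3\} & \text{if } v\in P,\\
\beta_v/k & \text{if } v\notin P.
\end{cases}
\]
These prices are non-increasing in $k$ and never exceed $\beta_v/k$. Put
\[
\Psi(s,P)=\sum_i d(u_i,s_i)+\sum_{v\in V}\sum_{k=1}^{n_s(v)}p^P_v(k)+\sum_{v\in P}C_v .
\]
Among the pairs $(s,P)$ that minimize $\Psi$, choose one with $|P|$ smallest, and write $p_v=p_v^P$. Moving one agent $i$ to a node $y\ne s_i$ cannot decrease $\Psi$, so
\begin{equation}
d(u_i,s_i)+p_{s_i}(n_s(s_i))\le d(u_i,y)+p_y(n_s(y)+1).
\label{eq:stable}
\end{equation}

\begin{lemma}
\label{lem:load}
Every $v\in P$ has $n_s(v)\ge a_v/3$.
\end{lemma}

\begin{proof}
Suppose $n_s(v)<a_v/3$. Let $t=3\beta_v/a_v$; then $p_v(k)\le t$ for all $k$, with equality for $k\le n_s(v)$. More than $2a_v/3$ agents of $A_v$ do not select $v$ in $s$, so one of them, say $i$, has $d(u_i,v)\le 3C_v/(2a_v)$. Let $w=s_i$. The triangle inequality and~\eqref{eq:stable} with $y=v$ give
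\[
d(v,w)+p_w(n_s(w))\le 2d(u_i,v)+t\le \frac{3C_v}{a_v}+t .
\]
Move all users of $v$ to $w$, one at a time. Each move adds at most $d(v,w)$ to the connection cost, adds a price of at most $p_w(n_s(w))$, and removes a price equal to $t$. So $\Psi$ grows by at most $n_s(v)\cdot 3C_v/a_v\le C_v$ in total. Now $v$ is empty, and deleting it from $P$ lowers $\Psi$ by exactly $C_v$. This yields a minimizer with smaller $|P|$, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:main}
For every profile $s^*$ of an unweighted metric Facility Location game there is a pure Nash equilibrium $s$ with
\[
c(s)\le \sum_{v\in F_{s^*}}\bigl(2C_v+(1+\ln3)\beta_v\bigr)\le(1+\ln 3)\,c(s^*).
\]
\end{theorem}

\begin{proof}
Take $(s,P)$ as above. By Lemma~\ref{lem:load}, $p_v(n_s(v))=\beta_v/n_s(v)$ for every $v\in F_s$. So the left side of~\eqref{eq:stable} is $c_i(s)$, while the right side is at most what $i$ would pay after moving to $y$. Thus $s$ is a pure Nash equilibrium. Moreover, each of the $n_s(v)$ prices counted at $v\in F_s$ is at least $\beta_v/n_s(v)$, so they sum to at least $\beta_v$. Hence
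\[
c(s)\le\Psi(s,P)\le\Psi(s^*,F_{s^*})
=\sum_{v\in F_{s^*}}\Bigl(2C_v+\beta_v\sum_{k=1}^{a_v}\frac1{\max\{k,a_v/3\}}\Bigr).
\]
The inner sum is at most $\int_0^{a_v}d\xi/\max\{\xi,a_v/3\}=1+\ln3$.
\end{proof}

Taking $s^*$ to be a social optimum gives the result.

\begin{corollary}
Every unweighted metric Facility Location game has $PoS\le 1+\ln3<2.1$.
\end{corollary}

\begin{remark}
\label{rem:local}
Such an equilibrium can also be reached from $s^*$ by local steps. Start at $(s^*,F_{s^*})$ and let agents best-respond to the prices $p^P$, in any order, until~\eqref{eq:stable} holds. If some $v\in P$ then has load below $a_v/3$, empty it and delete it from $P$ as in Lemma~\ref{lem:load}, and resume. Best responses decrease $\Psi$, and the at most $|F_{s^*}|$ group moves do not increase it. So the process stops, and the proof of Theorem~\ref{thm:main} applies to its final pair.
\end{remark}

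\subsection{Lower Bounds for Iterative Best Response}
\label{sec:ibr}

We now show that Theorem~\ref{thm:main} cannot be extended to all runs of ordinary iterative best response, even with the constant $2.36$. The argument in~\cite{HT08} applies a best-response inequality to agents who have not moved. It also assumes that the agents of each set $A_v$ make their first moves consecutively. Our first example exploits the former step and our second the latter.

Both use the following \emph{gadget}. Let $1/\epsilon\ge2$ and $m\ge10/\epsilon$ be integers. Take a path of length $2$ from a node $v$ to a node $h$. For $k=1,\dots,m$, agent $k$ is located on the path at distance
\[
x_k=\max\{0,\,1-m/(2k)\}\in[0,\tfrac12]
\]
from $v$, and selects $v$ in $s^*$. Set $\beta_v=(1+2\epsilon)m$ and give the interior nodes opening cost $10$. Then
\begin{equation}
2-x_k=x_k+\min\{m/k,2\},
\qquad
X:=\lim_{m\to\infty}\frac1m\sum_{k=1}^m x_k=\frac{1-\ln2}{2}.
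\label{eq:gadget}
\end{equation}

\begin{proposition}
\label{prop:path}
There is an unweighted game on a path in which iterative best response leads from a profile $s^*$ to a profile $s$ with $c(s)>2.46\,c(s^*)$.
\end{proposition}

\begin{proof}
Take one gadget with $\beta_h=0$, and activate agents $m,m-1,\dots,2$ in this order. At its turn agent $k$ pays $x_k+(1+2\epsilon)m/k>2-x_k$, so its best response is $h$. Afterwards agent $1$ still keeps $v$ open. As $m\to\infty$ and then $\epsilon\to0$, the ratio $c(s)/c(s^*)$ tends to $(3-X)/(1+X)=2.467\ldots$
\end{proof}

The profile $s$ above is not an equilibrium. To obtain one, we let many gadgets share $h$. A small population of helpers raises the share at $h$ while a gadget's agents leave $v$, and lowers it again for the next gadget.

\begin{proposition}
\label{prop:tree}
There is an unweighted game on a tree in which iterative best response leads from a profile $s^*$ to a pure Nash equilibrium $s$ with $c(s)>2.39\,c(s^*)$.
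\end{proposition}

\begin{proof}
\emph{The instance.} Let $L=2m^2$, $B=3L$, $M=B/\epsilon$ and $\beta_h=B$. As the load of $h$ goes from $L$ to $M$, its share falls from $3$ to $\epsilon$ in steps smaller than $\epsilon$. Put $\sigma_k=\min\{m/k,5\}-\min\{m/k,2\}\in[0,3]$. As $\sigma_k$ is non-increasing in $k$, there are integers $L<\ell_1\le\dots\le\ell_m<M$ with $|B/\ell_k-\sigma_k|<2\epsilon$. Put
\[
\tau_k=B/(\ell_k+1)-\epsilon,\qquad\text{so that}\qquad \tau_k\ge\max\{0,\sigma_k-4\epsilon\}.
\]
Attach the following branches to $h$.
\begin{itemize}
\item A leaf $z$ at distance $4$, with $\beta_z=0$.
\item $m^2$ gadgets, divided into $m$ \emph{rounds}. The gadgets of each round have indices $g=1,\dots,m$. A gadget of index $g$ gets an extra leaf $w$ with $\beta_w=3$, joined to the location of its agent $m$ by an edge of length $\frac32+\tau_g$. Thus agent $k$ is at distance $2-x_k+\tau_g$ from $w$, and $d(w,h)=3+\tau_g$. At $w$ we locate $3/\epsilon$ further agents, the \emph{openers}, who select $z$ in $s^*$.
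\item For each \emph{helper} agent, a private leaf at distance $4$ where it is located, called its \emph{home}. A helper has a \emph{type} $\ell\in\{L,\dots,M\}$, and its home has opening cost $4+B/(\ell+\frac12)<7$.
\end{itemize}
The helpers are as follows. One of each type $L+1,\dots,M$ starts at $h$, and so do $m^2$ more of type $M$. Another $m^2$, of type $L$, start at home. For each $k$ there are also $2m$ \emph{spare} helpers of type $\ell_k$, of whom $m$ start at $h$ and $m$ at home. The initial load of $h$ is $(M-L)+2m^2=M$.

\emph{Checking best responses.} Throughout the run below, each node $v$ has load at most $m$ and the interior path nodes are empty. So for every node $y\ne h$, the distance $d(h,y)$ plus the share of a newcomer at $y$ is at least $3$. An agent located at $u$ would therefore pay at least $d(u,h)+3$ after moving into a branch other than its own. Every move below leaves the mover with a smaller cost than this, so it suffices to compare $h$ with the nodes of the mover's own branch. In particular, when $h$ has load $\ell$, a helper of type $\ell$ at $h$ strictly prefers to go home, and one at home strictly prefers to join $h$.

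\emph{The run.} Process the gadgets one at a time, round by round. A gadget of index $g$ takes three stages.
\begin{enumerate}
\item Helpers of types $M,M-1,\dots,L+1$ go home in turn, lowering the load of $h$ to $L$. For $k=m,\dots,1$, pause this descent when the load is $\ell_k$. A spare helper of type $\ell_k$ goes home, and agent $k$ takes its place at $h$. By~\eqref{eq:gadget}, the agent's new cost is
\[
2-x_k+B/\ell_k<x_k+\min\{m/k,5\}+2\epsilon\le x_k+\beta_v/k,
\]
and the right side is its old cost. The empty leaf $w$ would cost at least $2-x_k+3$, so the move is a best response.
\item The openers move to $w$. Each pays at most $3$ there. They would pay more at $h$, at $z$, and on the gadget's path, which is now empty.
\item Helpers of types $L,L+1,\dots,M-1$ join $h$ in turn, restoring its load to $M$. Pause this ascent when the load is $\ell_g$. For $k=1,\dots,m$, a spare helper of type $\ell_g$ joins $h$, and then agent $k$ moves from $h$ to $w$. This is a strict improvement and a best response: the share at $w$ is below $\epsilon$, and $\tau_g+\epsilon=B/(\ell_g+1)$.
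\end{enumerate}
The required helpers are always available. The descent and ascent for one gadget use up one helper of type $M$ and one of type $L$, and return the other non-spare helpers to $h$. In each round, for each $k$, the two groups of $m$ spare helpers exchange places.

After the last gadget, $h$ holds one helper of each type $M,\dots,L+1$ and $L$ further helpers. They all go home in this order. Each strictly gains, because its type is at least the current load. Call the resulting profile $s$. Now $h$ is empty and costs $B>3$ to open, and every agent, located at $u$ say, pays less than $\min\{d(u,h)+3,\,7\}$. Every other node of its own branch is empty and costs at least $10$ to open. Hence $s$ is a pure Nash equilibrium.

\emph{The costs.} For fixed $\epsilon$, helpers and openers contribute $O(m^2)$ to $c(s^*)$. Each index occurs in $m$ gadgets, so by~\eqref{eq:gadget}
\begin{align*}
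c(s^*)&=m^2\Bigl((1+2\epsilon)m+\sum_k x_k\Bigr)+O(m^2),\\
c(s)&\ge m^2\sum_k(2-x_k+\tau_k)\ge m^2\sum_k\bigl(x_k+\min\{m/k,5\}-4\epsilon\bigr).
\end{align*}
We have $\int_0^1\min\{1/\xi,5\}\,d\xi=1+\ln5$. As $m\to\infty$ and then $\epsilon\to0$, the resulting lower bound on $c(s)/c(s^*)$ therefore tends to $(X+1+\ln5)/(1+X)=2.395\ldots$
\end{proof}

\section{The Strong Price of Anarchy}
\label{sec:spoa}

Following one nearby agent also gives a short proof of Theorem~4 of~\cite{HT08}, which states that the SPoA is constant for $\alpha=e$. For large $\alpha$ the bound of~\cite{HT09} is better than the one below.

\begin{theorem}
In an unweighted metric Facility Location game, every $\alpha$-approximate strong equilibrium $s$ and every profile $s^*$ satisfy $c(s)\le(2\alpha^2+3\alpha)\,c(s^*)$. For $\alpha=e$ the factor is less than $23$.
\end{theorem}

\begin{proof}
Fix $v\in F_{s^*}$. The set $S=\{i\in A_v: d(u_i,v)\le2C_v/a_v\}$ has at least $a_v/2$ members. If they all select $v$, each pays at most $2(C_v+\beta_v)/a_v$. Either they already do so in $s$, or those who do not can deviate to $v$ together. In both cases some $i\in S$ has $c_i(s)\le2\alpha(C_v+\beta_v)/a_v$. Every $j\in A_v$ can select $s_i$, so
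\[
c_j(s)\le\alpha\bigl(d(u_j,v)+d(v,u_i)+c_i(s)\bigr).
\]
Summing over $j\in A_v$ gives at most $3\alpha C_v+2\alpha^2(C_v+\beta_v)$. Now sum over $v$.
\end{proof}

\section{Open Problems}

The exact PoS of the unweighted metric game remains unknown; the computations in~\cite{HT08} suggest a value near $1.77$. Two questions about ordinary iterative best response are also left open here. Is the growth of the social cost bounded by some constant for every order of play? Is there, from every $s^*$, at least one order that ends at an equilibrium of cost at most $2.36\,c(s^*)$? Proposition~\ref{prop:tree} does not exclude such an order. Remark~\ref{rem:local} does not supply one, since it uses capped prices and group moves.

\end{document}
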